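\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{tr}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}

\title{Benign Overfitting in ReLU Networks with and without a Bias Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Much of the theory of benign overfitting concerns classifiers without a bias term. For linear classifiers, \citet{Kondo2025} showed that the phenomenon survives when an intercept is added. We show that in neural networks the bias can decide whether it occurs at all. We characterize the high-dimensional limit of maximum margin ReLU and leaky ReLU networks of any depth on well-separated finite mixtures with label noise. With a bias, overfitting is benign at all noise rates below $1/2$. Without one, this guarantee holds if and only if the cluster means lie in an open half-space. The noise tolerance over all mixtures is then exactly $\gamma^2/(1+\gamma^2)$, where $\gamma$ is the leaky slope, so it is zero for ReLU. Failure occurs already in the standard two-cluster Gaussian mixture, whose Bayes rule is linear and has no intercept. There, when the signal and the dimension are large, the bias-free ReLU network is benign for noise rates below $1/4$ and becomes a constant classifier above $1/4$.
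\end{abstract}

\section{Introduction}
A classifier overfits benignly if it fits noisy labels exactly and still has nearly optimal test error \citep{Zhang2017, Bartlett2020}. The usual test case in classification is a mixture of two clusters with means $\pm\bs\mu$ and randomly flipped labels. In this model benign overfitting is known for the linear maximum margin classifier \citep{Chatterji2021}, including under the heavy-tailed noise of Model EM of \citet{HVZ2025}. \citet{Kondo2025} added an intercept to that analysis. He found that the sufficient conditions are unchanged under isotropic noise, and asked what role an intercept plays in nonlinear models.

For two-layer networks on such mixtures, the positive results typically omit the bias. \citet{Frei2022}, \citet{Xu2023} and \citet{Frei2023} treat signals weak enough that the inputs are nearly orthogonal. \citet{Hashimoto2025} allows stronger signals with clean labels. \citet{Karhadkar2024} allow strong signals when the noise rate is at most a small multiple of the squared leaky slope. The closest work on the bias itself is by \citet{Kornowski2023}, who prove benign overfitting for ReLU networks with biases at small noise rates and give negative results without biases. Their inputs carry no signal and their target is constant, so the bias is what represents the target. For wide networks, their counterexample is a particular KKT point.

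One might therefore expect the bias to be irrelevant whenever the target can be represented cheaply without it. We show that this is false, even for global margin maximizers. The reason lies in how flipped labels are memorized. A bias lets one neuron stay in its linear range on all clusters at once. Without a bias, a neuron that is active on one cluster may have to be inactive on another. It can then be cheaper to give a whole cluster the wrong label and memorize its \emph{clean} points.

We prove the following results for every fixed depth.
\begin{enumerate}
\item The predictions of the maximum margin network approach the minimizers of an explicit finite-dimensional convex function. For sub-Gaussian noise, an effective dimension much larger than the sample size suffices.
\item With a bias, overfitting is benign for all noise rates below $1/2$. Without a bias, we determine exactly which arrangements of means keep this guarantee, and the noise level up to which all arrangements do.
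\item In Model EM with noise rate $\eta$ and a large signal, the bias-free ReLU network develops a spurious intercept of size $2\eta$ and random sign. This gives a sharp threshold at $\eta=1/4$. With unequal class sizes, the network can assign the minority label to both clusters.
\end{enumerate}

Our limit theorem is modeled on \citet{Shamir2022}, who showed that a high-dimensional \emph{linear} maximum margin classifier minimizes a squared hinge loss. The proof also uses the convex duality for wide networks \citep{Bach2017, Pilanci2020} and the comparison between path sums and layer norms \citep{Neyshabur2015}. To our knowledge the bias-free limit and the resulting thresholds are new.

\section{Preliminaries and Problem Setup}
All limits are taken as $n\to\infty$. We write $[t]_+=\max\{t,0\}$ and identify the signs $\pm$ with $\pm1$.

\subsection{Model (EM) with Several Clusters}
Fix a finite set $\Cl$ of clusters. Cluster $c$ has a weight $\pi_c>0$, a clean label $y_c^*\in\{\pm1\}$, a noise rate $\eta_c\in(0,1/2)$ and a position $\bs u_c\in\R^m$. Its mean is $\bs\mu_c=RV\bs u_c$, where $V\in\R^{p\times m}$ has orthonormal columns and $R>0$ is the signal strength. We observe $n$ independent copies $(\bs x_i,y_{N,i})$ of $(\bs x,y_N)$. Here $c$ is drawn from $\pi$,
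\[
\bs x=\bs\mu_c+\bs z,\qquad \bs z=g\Sigma^{1/2}\bs\xi,
\]
and $y_N=-y^*_c$ with probability $\eta_c$ and $y_N=y^*_c$ otherwise. We assume the following.
\begin{enumerate}
\item The scale $g>0$ has a fixed law with $\E g^2=1$ and $\E g^{-2}<\infty$.
\item The entries of $\bs\xi$ are independent, with mean $0$ and variance $1$. The variables $g$, $\bs\xi$ and $(c,y_N)$ are independent.
\item The $\bs u_c$ are nonzero and no two point in the same direction. The lines through the origin that contain two of them are linearly independent.
\end{enumerate}
The last condition ensures that a bias-free network can take arbitrary values at the means (Lemma~\ref{lem:span}). None of the failures below is therefore due to a lack of expressive power. The quantities $p,\Sigma,V,R$ may depend on $n$.

The two-cluster \emph{Model EM} is the case $\Cl=\{+,-\}$, $u_\pm=y^*_\pm=\pm1$, $\pi_\pm=1/2$ and $\eta_\pm=\eta$. Its means are $\pm\bs\mu$ with $\|\bs\mu\|=R$.

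\subsection{Homogeneous and Inhomogeneous Networks}
Fix a depth $L\ge2$ and a slope $\gamma\in[0,1)$, and let $\sigma(t)=\max\{t,\gamma t\}$. ReLU is the case $\gamma=0$. A \emph{bias-free} network and its norm are
\[
F(\bs x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1\bs x)),\qquad \|F\|=\prod_{j=1}^L\|W_j\|_F .
\]
The widths are arbitrary. A network \emph{with a bias} means either of the following, and our results hold for both.
\begin{enumerate}
\item The input is extended to $\tilde{\bs x}=(\bs x,B)$, where $nB^2\gg\Tr(\Sigma)$. For normalized inputs, $\Tr(\Sigma)=1$, one can take $B=1$.
\item Every neuron has an unpenalized bias.
\end{enumerate}
A network is \emph{feasible} if $y_{N,i}F(\bs x_i)\ge1$ for all $i$. A \emph{maximum margin network} $\hat F$ is any feasible network whose norm is at most $1+1/n$ times the infimum over feasible networks. The slack avoids questions of attainment, and our results hold for every choice of $\hat F$.

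By rescaling the layers, minimizing $\|F\|$ is equivalent to minimizing $\sum_j\|W_j\|_F^2$. For homogeneous models this is the problem solved by global minimizers of the logistic loss as weight decay vanishes \citep{Wei2019}. Our proofs compare $\hat F$ only with networks of bounded width, so the widths may also be fixed to any sequence tending to infinity.

The clean test error is $\Err(F)=\mathbb P_{(c,\bs x)}(y_c^*F(\bs x)\le0)$. Overfitting is \emph{benign} if $\Err(\hat F)\to0$ in probability. In that case the error on noisy test labels tends to the optimal value $\sum_c\pi_c\eta_c$.

\subsection{Notations and Key Conditions}
Let $\rho=\E[g^{-2}]/\Tr(\Sigma)$ and $\bs v_i=\Sigma^{1/2}\bs\xi_i/\sqrt{\Tr(\Sigma)}$. Let $Q$ be the matrix whose rows are the columns of $V$ and the vectors $\bs v_1,\dots,\bs v_n$. We measure near-orthogonality by $\varepsilon=\|QQ^\top-I_{m+n}\|$, and assume throughout that
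\begin{equation}\label{eq:H}
\Tr(\Sigma)\gg n\|\Sigma\|,\qquad \varepsilon=o_P(1),\qquad nR^2\gg\Tr(\Sigma). \tag{H}
\end{equation}
If the entries of $\bs\xi$ are uniformly sub-Gaussian, the second condition follows from the first (Lemma~\ref{lem:eps}). The third says that the signal is strong.

A \emph{cell} is a pair $(c,y)$ of a cluster and an observed label, and $a_{c,y}>0$ denotes its probability. For vectors indexed by cells, put $\langle\ell,d\rangle_a=\sum_{c,y}a_{c,y}\ell_{c,y}d_{c,y}$ and $|t|_a^2=\langle t,t\rangle_a$. For $f\in\R^\Cl$, put $d(f)_{c,y}=1-yf_c$. This is the margin that remains to be memorized in cell $(c,y)$ if the network equals $f_c$ at $\bs\mu_c$.

Let $H\subset\R^\Cl$ be the space of possible pre-activations of a first-layer neuron at the means. Without a bias, $H=\{(\langle\bs\omega,\bs u_c\rangle)_c:\bs\omega\in\R^m\}$. With a bias, a common constant may be added to all coordinates. For $h\in\R$ and $t,\ell\ge0$, define
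\[
\delta_+(h,t)=\sigma(h+t)-\sigma(h),\qquad \delta_-(h,t)=\sigma(h)-\sigma(h-t),\qquad \psi_\pm(\ell,h)=\max_{t\ge0}\{2\ell\,\delta_\pm(h,t)-t^2\}.
\]
The limit problem is to minimize the convex function $J$ given by
\begin{align}
G_a(\ell)&=\sup_{s\in\{\pm\},\,h\in H}\ \sum_{c,y}a_{c,y}\,\psi_{sy}(\ell_{c,y},h_c),\label{eq:G}\\
J(f)&=\max\big\{\langle\ell,d(f)\rangle_a:\ \ell\ge0,\ G_a(\ell)\le1\big\}.\label{eq:J}
\end{align}
We write $G$ for $G_a$. The sign $s$ is the sign of a neuron's output weight, and $J(f)$ is the least cost of memorizing $d(f)$. Note that $J$ does not depend on the depth.

\section{Main Results}

\subsection{The High-Dimensional Limit}

\begin{theorem}[Limit, with or without a Bias]\label{thm:limit}
Assume \eqref{eq:H}, and let $\hat f_c=\hat F(\bs\mu_c)$. Then, in probability,
\[
\frac{\|\hat F\|}{\sqrt{n\rho}}\to\min J,\qquad \operatorname{dist}(\hat f,\operatorname{argmin}J)\to0,\qquad \max_c\E_{\bs z}\big|\hat F(\bs\mu_c+\bs z)-\hat f_c\big|\to0 .
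\]
The same holds for all feasible networks whose norm is within a factor $1+o_P(1)$ of the infimum.
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:limit}]
The difference $F(\bs x_i)-F(\bs\mu_{c_i})$ must pass through the first layer. Summing over paths bounds it by single-neuron contributions, which \eqref{eq:G} controls. Conversely, duality gives finitely many neurons of total cost close to $J(f)$. Near-orthogonality lets us realize them on the data, and the strong signal makes their values at the means almost free. See Appendix~\ref{sec:pf1}.
\end{proof}

\subsection{General Mixtures}
We say that the means \emph{lie in an open half-space} if some $\bs\omega$ has $\langle\bs\omega,\bs u_c\rangle>0$ for all $c$.

\begin{theorem}[When a Bias Is Needed]\label{thm:half}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(a)] Suppose that the network has a bias, or that the means lie in an open half-space. Then $\hat f_c\to(1-2\eta_c)y_c^*$ in probability, and overfitting is benign for all weights, labels and noise rates.
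\item[(b)] Suppose that the network is bias-free and the means do not lie in an open half-space. Then there are weights, labels and noise rates for which $\Err(\hat F)\ge\pi_c-o_P(1)$ for some cluster $c$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:half}]
In (a) all the $h_c$ can be made large together, and $J^2$ is the squared hinge risk. In (b) some mean is minus a nonnegative combination of the others. We make that cluster small. It is then too expensive to use a second neuron for it, and the neuron that serves the other clusters handles its clean points more cheaply than its flipped ones. See Appendix~\ref{sec:pf2}.
\end{proof}

The next result gives the amount of noise that a bias-free network tolerates on every mixture.

\begin{theorem}[Noise Tolerance without a Bias]\label{thm:tol}
Assume \eqref{eq:H}, let the network be bias-free, and put $\eta^*=\gamma^2/(1+\gamma^2)$.
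\begin{enumerate}
\item[(a)] If $\eta_c<\eta^*$ for all $c$, then overfitting is benign.
\item[(b)] For every $\eta\in(\eta^*,1/2)$ there is a mixture of five clusters, with $m=2$ and all noise rates equal to $\eta$, for which $\Err(\hat F)\ge\pi_c-o_P(1)$ for some cluster $c$.
\end{enumerate}
In particular, bias-free ReLU networks can fail under arbitrarily small label noise.
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:tol}]
The slopes of $\sigma$ lie between $\gamma$ and $1$. Hence the network can distort the relative weight of the two labels in a cluster by a factor of at most $\gamma^{-2}$. This cannot overturn the majority if $\eta_c/(1-\eta_c)<\gamma^2$. A small cluster surrounded by four large ones comes arbitrarily close to the full distortion. See Appendix~\ref{sec:pf3}.
\end{proof}

\subsection{Two-Cluster Case}
The mixtures above were designed to fail. We now show that failure also occurs in Model EM itself.

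\begin{theorem}[Model EM, Bias-Free ReLU]\label{thm:em}
Consider Model EM under \eqref{eq:H} and a bias-free network with $\gamma=0$. Let $\hat b=(\hat F(\bs\mu)+\hat F(-\bs\mu))/2$.
\begin{enumerate}
\item[(a)] We have $\hat F(\pm\bs\mu)=\pm(1-2\eta)+\hat b+o_P(1)$ and $|\hat b|\le2\eta+o_P(1)$. Hence overfitting is benign if $\eta<1/4$.
\end{enumerate}
Assume further that $\E g^{-4}<\infty$ and $\varepsilon=o_P(n^{-1/2})$. For sub-Gaussian entries, the latter holds if $\Tr(\Sigma)\gg n^2\|\Sigma\|$.
\begin{enumerate}
\item[(b)] Suppose that $L=2$ and $\|\bs\mu\|^2\gg n^{-1/2}\Tr(\Sigma)$, or that $L\ge3$ and $\|\bs\mu\|^2\gg n^{L/2-1}\Tr(\Sigma)$. Then $\hat b$ converges in law to the uniform distribution on $\{-2\eta,2\eta\}$. Hence $\Err(\hat F)\to1/2$ in probability if $\eta>1/4$.
\item[(c)] If $L=2$ and $\|\bs\mu\|^2\ll n^{-1/2}\Tr(\Sigma)$, then $\hat b\to0$ in probability, and overfitting is benign for all $\eta<1/2$.
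\end{enumerate}
\end{theorem}

For two-layer networks and $\eta>1/4$, increasing the signal therefore destroys benign overfitting, and the transition is at $\|\bs\mu\|^2\asymp\Tr(\Sigma)/\sqrt n$.

\begin{proof}[Proof Sketch for Theorem~\ref{thm:em}]
An efficient neuron serves either both labels in one cluster or one label in both clusters. These two options cost exactly the same, so $J$ is flat along the segment $f_\pm=\pm(1-2\eta)+b$, $|b|\le2\eta$. Two smaller effects break the tie. Sampling fluctuations tilt the segment by an amount of order $n^{-1/2}$ and push $b$ to an endpoint. The cost of using the signal, of order $\Tr(\Sigma)/(n\|\bs\mu\|^2)$, pulls $b$ to zero. See Appendix~\ref{sec:pf4}.
\end{proof}

With unequal classes no tie-breaking is needed, and \eqref{eq:H} alone suffices.

\begin{corollary}[Unequal Classes]\label{cor:imb}
Change the weights in Model EM so that $\pi_+/\pi_-=\alpha\ge3$, and let $\eta\in(1/3,1/2)$. Under \eqref{eq:H}, the bias-free ReLU network of any depth satisfies
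\[
\hat F(\bs\mu)\to\frac{(1-2\eta)\alpha-3\eta}{\alpha+\eta},\qquad \hat F(-\bs\mu)\to-1
\]
in probability. If $\alpha<3\eta/(1-2\eta)$, it assigns the minority label to both clusters, and $\Err(\hat F)\to\alpha/(1+\alpha)\ge3/4$.
\end{corollary}
The proof is in Appendix~\ref{sec:pfcor}.

\subsection{Isotropic Case}
\begin{corollary}\label{cor:iso}
Consider Model EM with $\bs z\sim N(0,I_p/p)$, $\|\bs\mu\|=1$, $p\gg n^2$ and $\eta\in(1/4,1/2)$. The error of the two-layer maximum margin ReLU network on noisy test labels tends to $\eta$ if it is trained on $(\bs x,1)$, and to $1/2$ if it is trained on $\bs x$.
\end{corollary}
\begin{proof}
Here $\Tr(\Sigma)=R=B=1$ and $\|\Sigma\|=1/p$. Apply Lemma~\ref{lem:eps} and Theorems~\ref{thm:half}(a) and~\ref{thm:em}(b).
\end{proof}

\section{Discussion}

\subsection{Comparison of Assumptions and Interpretation}
Table~\ref{tab:comparison} collects the noise thresholds.

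\begin{table}[h!]
\centering
\caption{Sharp noise thresholds for benign overfitting of maximum margin networks.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Setting} & \textbf{Without a bias} & \textbf{With a bias}\\
\midrule
Means in an open half-space (Thm~\ref{thm:half}) & $1/2$ & $1/2$\\
All mixtures, slope $\gamma$ (Thm~\ref{thm:tol}) & $\gamma^2/(1+\gamma^2)$ & $1/2$\\
All mixtures, ReLU (Thm~\ref{thm:tol}) & $0$ & $1/2$\\
Model EM, ReLU, large signal and dimension (Thm~\ref{thm:em}) & $1/4$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why the bias helps.}
With a bias, one neuron in its linear range does all the memorization. Its squared norm is a sum over the training points, so each cluster settles its own value by a vote. Without a bias, the work may be divided among several neurons, or a neuron may have to cross its kink. The cost then couples the clusters, and the value on one cluster can be sacrificed to save norm on another.

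\paragraph{Where the constant coordinate belongs.}
\citet{Kondo2025} appends the constant to the noise and takes $\Tr(\Sigma)$ large enough to make it a small perturbation. We append it to the means, which then lie in an open half-space. The condition $nB^2\gg\Tr(\Sigma)$ describes the opposite regime, in which the bias is cheap enough to be used.

\subsection{Implications}
Omitting the bias is not a harmless simplification for networks, even when the data are symmetric. In Corollary~\ref{cor:iso} with $p\gg n^3$, the bias-free \emph{linear} classifier is benign \citep{HVZ2025}. Adding a ReLU layer raises its error to that of guessing, and adding one constant input restores the optimal error. Moreover, the half-space condition never holds for centered data, so the geometry of such data cannot stand in for a bias in Theorem~\ref{thm:half}(a).

\subsection{Limitations and Future Work}
Our results concern global margin maximizers with all layers trained. Gradient methods are only guaranteed to approach KKT points \citep{Lyu2020}, and we do not claim that they find these maximizers. All our negative results except Theorem~\ref{thm:em}(b) and Corollary~\ref{cor:iso} persist for networks with asymptotically optimal margin. Those two rely on relative differences in margin of order $n^{-1/2}$.

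We do not treat noise rates exactly at the thresholds. In Model EM, we also leave open the value of $\hat b$ for effective dimensions between $n$ and $n^2$, and the sharp signal threshold for $L\ge3$.

\section{Conclusion}
On well-separated high-dimensional mixtures, maximum margin networks with a bias minimize the squared hinge risk and overfit benignly. Bias-free networks minimize a different convex function, whose minimizers can give a whole cluster the wrong label. We determined the arrangements of means and the noise levels for which this can happen, and showed that it happens in the standard two-cluster model once the noise rate exceeds $1/4$.

\begin{thebibliography}{99}
\bibitem[Bach(2017)]{Bach2017} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem[Bartlett et~al.(2020)]{Bartlett2020} P.~Bartlett, P.~Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117(48), 2020.
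\bibitem[Chatterji and Long(2021)]{Chatterji2021} N.~Chatterji and P.~Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR}, 22, 2021.
\bibitem[Frei et~al.(2022)]{Frei2022} S.~Frei, N.~Chatterji, and P.~Bartlett. Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. \emph{COLT}, 2022.
\bibitem[Frei et~al.(2023)]{Frei2023} S.~Frei, G.~Vardi, P.~Bartlett, and N.~Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. \emph{COLT}, 2023.
\bibitem[Hashimoto(2025)]{Hashimoto2025} I.~Hashimoto. Directional convergence, benign overfitting of gradient descent in leaky ReLU two-layer neural networks. arXiv:2505.16204, 2025.
\bibitem[Hashimoto et~al.(2025)]{HVZ2025} I.~Hashimoto, S.~Volgushev, and P.~Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.
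\bibitem[Karhadkar et~al.(2024)]{Karhadkar2024} K.~Karhadkar, E.~George, M.~Murray, G.~Mont\'ufar, and D.~Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903, 2024.
\bibitem[Kondo(2025)]{Kondo2025} Y.~Kondo. Benign overfitting in linear classifiers with a bias term. arXiv:2511.12840, 2025.
\bibitem[Kornowski et~al.(2023)]{Kornowski2023} G.~Kornowski, G.~Yehudai, and O.~Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141, 2023.
\bibitem[Lyu and Li(2020)]{Lyu2020} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Neyshabur et~al.(2015)]{Neyshabur2015} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem[Pilanci and Ergen(2020)]{Pilanci2020} M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. \emph{ICML}, 2020.
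\bibitem[Rudelson and Vershynin(2013)]{Rudelson2013} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem[Shamir(2022)]{Shamir2022} O.~Shamir. The implicit bias of benign overfitting. \emph{COLT}, 2022.
\bibitem[Wei et~al.(2019)]{Wei2019} C.~Wei, J.~Lee, Q.~Liu, and T.~Ma. Regularization matters: Generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\bibitem[Xu and Gu(2023)]{Xu2023} X.~Xu and Y.~Gu. Benign overfitting of non-smooth neural networks beyond lazy training. \emph{AISTATS}, 2023.
\bibitem[Zhang et~al.(2017)]{Zhang2017} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.
\end{thebibliography}

\clearpage
\appendix
\section{Appendix}
Appendix~\ref{sec:lemmas} relates networks to the limit problem and studies its minimizers. Appendix~\ref{sec:proofs} proves the theorems. Appendix~\ref{sec:supp} contains the proof of Corollary~\ref{cor:imb} and two auxiliary lemmas.

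Put $N=n\rho$ and $\tau=1/(NR^2)$. If a coordinate $B$ is appended, replace $R$ by $\min\{R,B\}$ in the definition of $\tau$. By \eqref{eq:H}, $\tau\to0$ and $N\|\Sigma\|\to0$. Give observation $i$ the weight $a_i=g_i^{-2}/(n\E g^{-2})$, and let $\hat a_{c,y}$ be the total weight of the observations in cell $(c,y)$. By the law of large numbers, $\hat a\to a$ in probability. We work on the event that $\varepsilon\le1/2$ and all cells are occupied, whose probability tends to one.

For $\bs w\in\R^p$, put $\bs\omega=RV^\top\bs w$ and $t_i=\langle\bs w,\bs z_i\rangle$. Then $\langle\bs w,\bs\mu_c\rangle=\langle\bs\omega,\bs u_c\rangle$ and
\begin{equation}\label{eq:iso}
\|Q\bs w\|^2=\frac{\|\bs\omega\|^2}{R^2}+N\sum_ia_it_i^2\le(1+\varepsilon)\|\bs w\|^2 .
\end{equation}
Conversely, since $QQ^\top\succeq(1-\varepsilon)I$, any prescribed $(\bs\omega,t_1,\dots,t_n)$ is attained by some $\bs w$ with
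\begin{equation}\label{eq:coiso}
(1-\varepsilon)\|\bs w\|^2\le\frac{\|\bs\omega\|^2}{R^2}+N\sum_ia_it_i^2 .
\end{equation}

\subsection{Analysis of the Limit Problem}\label{sec:lemmas}

\subsubsection{Formulas and Duality}
From the definition of $\sigma$,
\[
\delta_+(h,t)=\max\{t-(1-\gamma)[-h]_+,\ \gamma t\},\qquad \delta_-(h,t)=\min\{t,\ \gamma t+(1-\gamma)[h]_+\}.
\]
Put $\phi(\ell,h)=\min\{2(1-\gamma)\ell[h]_+,(1-\gamma^2)\ell^2\}$. Maximizing over $t$ gives
\begin{align}
\psi_+(\ell,h)&=\ell^2-\phi(\ell,-h),\label{eq:up}\\
\psi_-(\ell,h)&=\begin{cases}\gamma^2\ell^2+2(1-\gamma)\ell[h]_+,&h\le\gamma\ell,\\ \ell^2-[\ell-h]_+^2,&h\ge\gamma\ell,\end{cases}
\qquad\quad \psi_-(\ell,h)\le\gamma^2\ell^2+\phi(\ell,h).\label{eq:down}
\end{align}
Both functions are nondecreasing in $h$ and equal $\ell^2$ for $h\ge\ell$. On each branch, the derivative in $\ell$ lies in $[2\gamma^2\ell,2\ell]$. Hence
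\begin{equation}\label{eq:incr}
\gamma^2(\ell'^2-\ell^2)\le\psi_\pm(\ell',h)-\psi_\pm(\ell,h)\le\ell'^2-\ell^2\qquad(\ell'\ge\ell\ge0).
\end{equation}
The function $G$ is convex, nondecreasing and homogeneous of degree two. We have $\frac12|\ell|_a^2\le G(\ell)\le|\ell|_a^2$, where the lower bound comes from $h=0$. So the constraint set in \eqref{eq:J} is compact and convex, $J$ is continuous, and $J(f)\ge|[d(f)]_+|_a$. In particular $\min J>0$, and $\operatorname{argmin}J$ is nonempty and compact. Multiplying $a$ by a constant does not change $\operatorname{argmin}J$, so we may use unnormalized masses in examples.

An \emph{atom} is a triple $(s,h,t)$, where $s\in\{\pm\}$, $h\in H$, and $t\ge0$ is indexed by cells. Its \emph{size} is $|t|_a$, and its \emph{displacement} is the vector $(\delta_{sy}(h_c,t_{c,y}))_{c,y}$. Scaling $(h,t)$ by a nonnegative number scales both. A finite family of atoms \emph{covers} $d$ if its displacements add up to at least $d$ in every cell.

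\begin{lemma}\label{lem:dual}
$J(f)$ is the infimum of the total size of a family that covers $d(f)$.
\end{lemma}
\begin{proof}
Let $\mathcal N(d)$ be this infimum for an arbitrary vector $d$. Two atoms with $h=0$ cover any $d$, so $\mathcal N$ is finite. It is also sublinear, and is therefore the maximum of the linear functionals $\langle\ell,\cdot\rangle_a$ that it dominates. Such a functional is dominated exactly when $\ell\ge0$ and $\langle\ell,D\rangle_a\le|t|_a$ for every atom $(s,h,t)$ with displacement $D$. By \eqref{eq:G} and scaling,
\[
G(\ell)=\sup_{\text{atoms}}\big\{2\langle\ell,D\rangle_a-|t|_a^2\big\}=\sup_{\text{atoms},\ t\ne0}\frac{\langle\ell,D\rangle_a^2}{|t|_a^2}.
\]
So the condition is $\ell\ge0$ and $G(\ell)\le1$.
\end{proof}

\subsubsection{Lower Bound on the Norm}

\begin{lemma}\label{lem:lower}
Let $F$ be a feasible network and let $f_c=F(\bs\mu_c)$. For every $\ell\ge0$ and every $c$,
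\[
\langle\ell,d(f)\rangle_{\hat a}\le\sqrt{(1+\varepsilon)G_{\hat a}(\ell)}\ \frac{\|F\|}{\sqrt N},\qquad \E_{\bs z}|F(\bs\mu_c+\bs z)-f_c|\le\|F\|\,\|\Sigma\|^{1/2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Reduction to the first layer.} Let $F_j$ be the output of the $j$th first-layer neuron, and let $\bs w_j\in\R^p$ be its weight on $\bs x$. For each path from this neuron to the output, take the product of the weights along the path. Let $A_j^s$ be the sum of the absolute values of those products that have sign $s$. Then $(A_j^++A_j^-)_j=|W_L|\cdots|W_2|$, with absolute values taken entrywise. By Cauchy--Schwarz,
\begin{equation}\label{eq:paths}
\sum_{j,s}A_j^s\|\bs w_j\|\le\|F\|.
\end{equation}
Every difference quotient of $\sigma$ lies in $[0,1]$. So for any two inputs, $F(\bs x)-F(\bs x')=\sum_j\theta_j(F_j(\bs x)-F_j(\bs x'))$ with $-A_j^-\le\theta_j\le A_j^+$. The second claim follows from \eqref{eq:paths} and $\E|\langle\bs w_j,\bs z\rangle|\le\|\bs w_j\|\|\Sigma\|^{1/2}$.

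Let $h^j\in H$ be the pre-activations of neuron $j$ at the means, and let $t_i^j=\langle\bs w_j,\bs z_i\rangle$. For $i$ in cell $(c,y)$, feasibility gives
\begin{equation}\label{eq:feas}
1-yf_c\le y(F(\bs x_i)-F(\bs\mu_c))\le\sum_{j,s}A_j^s\,\delta_{sy}(h^j_c,|t_i^j|).
\end{equation}

\emph{Step 2: One neuron.} Fix $j$ and $s$. Let $\Phi=\sum_ia_i\ell_{c,y}\delta_{sy}(h^j_c,|t^j_i|)$, where $(c,y)$ denotes the cell of $i$. For $\lambda>0$, the definition of $\psi_\pm$ at $(\lambda h_c^j,\lambda|t_i^j|)$ gives
\[
2\lambda\Phi\le G_{\hat a}(\ell)+\lambda^2\sum_ia_i(t_i^j)^2 .
\]
Optimizing over $\lambda$ and using \eqref{eq:iso}, we get $\Phi\le\sqrt{(1+\varepsilon)G_{\hat a}(\ell)/N}\,\|\bs w_j\|$. Now multiply \eqref{eq:feas} by $a_i\ell_{c,y}$, sum over $i$, and apply \eqref{eq:paths}.
\end{proof}

\subsubsection{Upper Bound on the Norm}

\begin{lemma}\label{lem:upper}
Fix $f$ and a finite family of atoms $(s_j,h^j,t^j)$ that covers $d(f)$. There is a feasible network $F$ of depth $L$ and bounded width with
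\[
\|F\|/\sqrt N\le\sum_j|t^j|_{\hat a}+O_P(\varepsilon+\tau^{1/L}).
\]
If $L=2$, all $t^j\ne0$, and $\sum_js_j\sigma(h^j_c)=f_c$ for all $c$, then the error term is $O_P(\varepsilon+\tau)$.
\end{lemma}
\begin{proof}
By \eqref{eq:coiso}, each atom $(s,h,t)$ is realized by a neuron with pre-activation $h_c$ at $\bs\mu_c$ and $h_c+syt_{c,y}$ at each training point in cell $(c,y)$. Its squared norm, including any weight on $B$, is at most $N(|t|_{\hat a}^2+O(\tau))/(1-\varepsilon)$. Give it the output weight $s$, and let $F_0$ be the sum of these neurons. Since the family covers $d(f)$,
\[
y(F_0(\bs x_i)-F_0(\bs\mu_c))\ge1-yf_c\qquad\text{for $i$ in cell $(c,y)$}.
\]
A neuron that realizes an atom with $t=0$ takes the same value at $\bs x_i$ as at its cluster mean. By Lemma~\ref{lem:span}, a fixed finite set of such neurons corrects the values at the means to $f$. Their total norm is $O(\sqrt{N\tau})$. The resulting two-layer network $F_1$ is feasible.

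After we balance the input and output weights of each neuron, $\|F_1\|$ equals the sum $S_1$ of the neuron norms. This proves the first claim for $L=2$. Under the additional hypotheses no correction is needed, and $(|t|_{\hat a}^2+O(\tau))^{1/2}=|t|_{\hat a}+O_P(\tau)$. This proves the second claim.

Now let $L\ge3$. The values $|F_1(\bs x_i)|$ are bounded by a constant. Using neurons with $t=0$, build a two-layer network $P$ that equals this constant at all training points. Its norm is $S_2=O(\sqrt{N\tau})$. Pass $F_1+P$ and $P$ in parallel through $L-2$ further activations, and subtract the results. Both are nonnegative on the training set, so the output there is $F_1$. Balancing the layers within each branch gives $\|F\|=((S_1+S_2)^{2/L}+S_2^{2/L})^{L/2}=S_1+\sqrt N\,O_P(\tau^{1/L})$.
\end{proof}

\subsubsection{Location of the Minimizers}

Call $\ell$ \emph{balanced} if $a_{c,+}\ell_{c,+}=a_{c,-}\ell_{c,-}$ for all $c$. In that case $\langle\ell,d(f)\rangle_a=\langle\ell,\bs1\rangle_a$ for every $f$.

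\begin{lemma}\label{lem:opt}
Let $J_*=\min J$. There is a balanced $\ell\ge0$ with $G(\ell)=1$ and $\langle\ell,\bs1\rangle_a=J_*$. For every such $\ell$ and every minimizer $f$, all entries of $\ell$ are positive and
\[
\gamma^2J_*\ell_{c,y}\le1-yf_c\le J_*\ell_{c,y}.
\]
\end{lemma}
\begin{proof}
The constraint set in \eqref{eq:J} is compact and convex, so the minimax theorem gives $J_*=\max_\ell\inf_f\langle\ell,d(f)\rangle_a$. The infimum is $-\infty$ unless $\ell$ is balanced. Since $J_*>0$, a maximizer has $G(\ell)=1$.

For all $\ell'\ge0$ we have $\langle\ell',d(f)\rangle_a\le J_*\sqrt{G(\ell')}$, with equality at $\ell'=\ell$. Increase the coordinate $(c,y)$ of $\ell$ by $\theta$. By \eqref{eq:incr}, $G$ increases by at most $a_{c,y}(2\theta\ell_{c,y}+\theta^2)$. Letting $\theta\downarrow0$ gives the upper bound.

Adding the upper bounds for $y=\pm$ gives $\ell_{c,+}+\ell_{c,-}>0$. By balance, both entries are positive. We may therefore also decrease the coordinate by $\theta$. Then $G$ decreases by at least $\gamma^2a_{c,y}(2\theta\ell_{c,y}-\theta^2)$, which gives the lower bound.
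\end{proof}

The next lemma certifies that a cluster with clean label $+$ is misclassified.

\begin{lemma}\label{lem:small}
Suppose that cluster $0$ has $a_{0,+}=\pi_0(1-\eta_0)$ and $a_{0,-}=\pi_0\eta_0$, and let
\[
0<\theta<\frac{\eta_0-\gamma^2(1-\eta_0)}{\eta_0+\gamma^2(1-\eta_0)}.
\]
Put $\Lambda_c=2/(a_{c,+}^{-1}+\gamma^2a_{c,-}^{-1})$ and $\ell_{c,y}=\Lambda_c/a_{c,y}$, except that $\ell_{0,-}=\Lambda_0/a_{0,-}+\theta$. Let
\[
G^0=\sum_c\big(a_{c,+}\ell_{c,+}^2+\gamma^2a_{c,-}\ell_{c,-}^2\big)
\]
be the value of the sum in \eqref{eq:G} at $s=+$, $h=0$. If $G(\ell)\le G^0+\theta^2a_{0,-}$, then every minimizer of $J$ has $f_0<0$.
\end{lemma}
\begin{proof}
Let $S=2\sum_c\Lambda_c$. Consider the atom with $s=+$, $h=0$, $t_{c,+}=\Lambda_c/a_{c,+}$ and $t_{c,-}=\gamma\Lambda_c/a_{c,-}$. It has size $\sqrt S$, and its two displacements in each cluster add up to $2$. So it covers $d(f')$ for some $f'$, and $\min J\le\sqrt S$ by Lemma~\ref{lem:dual}.

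For a minimizer $f$ we get
\[
2S+2\theta a_{0,-}(1+f_0)=2\langle\ell,d(f)\rangle_a\le2\sqrt{SG(\ell)}\le S+G(\ell).
\]
Since $G^0=S+2\gamma^2\theta\Lambda_0+\gamma^2\theta^2a_{0,-}$, it follows that
\[
1+f_0\le\frac{\gamma^2\Lambda_0}{a_{0,-}}+\theta=\frac{2\gamma^2(1-\eta_0)}{\eta_0+\gamma^2(1-\eta_0)}+\theta<1.\qedhere
\]
\end{proof}

In this lemma $\ell_{0,\pm}$ do not depend on $\pi_0$. So cluster $0$ contributes $O(\pi_0)$ to the sum in \eqref{eq:G}, uniformly in $s$ and $h$.

\subsubsection{Two Opposite Clusters}

\begin{lemma}\label{lem:two}
Let $\gamma=0$ and $u_\pm=\pm1$, with no bias and arbitrary masses $a$. Write $\Lambda_{c,y}=a_{c,y}\ell_{c,y}$ and $X_{c,y}=a_{c,y}\ell_{c,y}^2$. If $h_c=h\ge0$ and $h_{-c}=-h$, the sum in \eqref{eq:G} is the larger of
\begin{align}
&X_{c,+}+X_{c,-}-a_{c,-s}[\ell_{c,-s}-h]_+^2,\label{eq:row}\\
&X_{+,s}+X_{-,s}+a_{c,-s}\psi_-(\ell_{c,-s},h)-2\Lambda_{-c,s}h.\label{eq:col}
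\end{align}
Consequently
\begin{equation}\label{eq:Gtwo}
G_a(\ell)=\max_{c,s}\max\Big\{X_{c,+}+X_{c,-},\ \ X_{+,s}+X_{-,s}+\frac{[\Lambda_{c,-s}-\Lambda_{-c,s}]_+^2}{a_{c,-s}}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:up} and \eqref{eq:down}, the cells $(c,s)$, $(c,-s)$, $(-c,s)$ and $(-c,-s)$ contribute
\[
X_{c,s},\qquad X_{c,-s}-a_{c,-s}[\ell_{c,-s}-h]_+^2,\qquad [X_{-c,s}-2\Lambda_{-c,s}h]_+,\qquad 0 .
\]
The two branches of the third term give \eqref{eq:row} and \eqref{eq:col}. These are maximized at $h=\ell_{c,-s}$ and at $h=[\Lambda_{c,-s}-\Lambda_{-c,s}]_+/a_{c,-s}$, respectively.
\end{proof}

\subsection{Proofs of Main Theorems}\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:limit} (Limit)}\label{sec:pf1}
\begin{proof}
Lemmas~\ref{lem:dual} and~\ref{lem:upper} give $\|\hat F\|/\sqrt N\le\min J+o_P(1)$.

Let $\ell$ attain $J(\hat f)$. Since $G$ is nondecreasing, we may take $\ell_{c,y}=0$ wherever $d(\hat f)_{c,y}<0$. Then $\langle\ell,d(\hat f)\rangle_{\hat a}\ge\min_{c,y}(\hat a_{c,y}/a_{c,y})J(\hat f)$ and $G_{\hat a}(\ell)\le\max_{c,y}(\hat a_{c,y}/a_{c,y})$. Lemma~\ref{lem:lower} now gives
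\[
J(\hat f)\le(1+o_P(1))\|\hat F\|/\sqrt N\le\min J+o_P(1).
\]
The first two claims follow, because $J$ is continuous and coercive. The third follows from Lemma~\ref{lem:lower} and $N\|\Sigma\|\to0$. The argument used only that $\|\hat F\|$ is within a factor $1+o_P(1)$ of the infimum.
\end{proof}

By compactness of $\operatorname{argmin}J$ and Markov's inequality, the theorem has two consequences that we use below. If every minimizer has $y_c^*f_c>0$, the error on cluster $c$ tends to $0$. If every minimizer has $y_c^*f_c<0$, that error tends to $1$.

\subsubsection{Proof of Theorem~\ref{thm:half} (When a Bias Is Needed)}\label{sec:pf2}
\begin{proof}
\emph{Part (a).} The space $H$ contains vectors whose coordinates are all arbitrarily large. So $G(\ell)=|\ell|_a^2$ and $J(f)^2=\sum_{c,y}a_{c,y}[1-yf_c]_+^2$. The unique minimizer is $f_c=(a_{c,+}-a_{c,-})/\pi_c=(1-2\eta_c)y_c^*$.

\emph{Part (b).} By the separation theorem, the origin is in the convex hull of the $\bs u_c$. So one cluster, which we call $0$, satisfies $\bs u_0=-\sum_{c\ne0}\kappa_c\bs u_c$ with $\kappa_c\ge0$. Since $\bs u_0\neq\bs0$, we have $\kappa=\sum_{c\neq0}\kappa_c>0$. Every $h\in H$ satisfies $h_0=-\sum_{c\ne0}\kappa_ch_c$.

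Give cluster $0$ the masses in Lemma~\ref{lem:small}. Give each other cluster the masses $a_{c,+}=1$ and $a_{c,-}=M>1$. We choose the parameters in the order $(\eta_0,\theta)$, $\pi_0$, $M$.

At $\eta_0=1/2$ and $\theta=0$, the two cells of cluster $0$ have equal masses and equal values of $\ell$. In that case
\begin{equation}\label{eq:strict}
a_{0,-}\big(\ell_{0,-}^2-\phi(\ell_{0,-},\kappa)\big)+\gamma^2a_{0,+}\ell_{0,+}^2<a_{0,+}\ell_{0,+}^2+\gamma^2a_{0,-}\ell_{0,-}^2 .
\end{equation}
By continuity we can fix $\eta_0<1/2$ and $\theta>0$, admissible in Lemma~\ref{lem:small}, for which \eqref{eq:strict} still holds. This choice does not depend on $\pi_0$.

For $c\ne0$ we have $\ell_{c,+}=2+O(1/M)$ and $a_{c,-}\ell_{c,-}^2\le4/M$. Replace $\ell_{c,+}$ by $2$ and $\ell_{c,-}$ by $0$. By \eqref{eq:incr}, this changes $G(\ell)$ and $G^0$ by $O(1/M)$. We claim that after this replacement $G(\ell)=G^0$ for small $\pi_0$. There are three cases in \eqref{eq:G}.
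\begin{itemize}
\item Suppose $s=+$. By \eqref{eq:up} and \eqref{eq:down}, the sum is at most $G^0+a_{0,-}\phi(\ell_{0,-},h_0)-\sum_{c\ne0}\phi(2,-h_c)$. This is at most $G^0$ if $h_0\le0$. If $h_0>0$, then some $c\neq0$ has $-h_c\ge h_0/\kappa$. For small $\pi_0$ we have $a_{0,-}\phi(\ell_{0,-},h_0)\le\phi(2,h_0/\kappa)$ for all $h_0$, so the sum is again at most $G^0$.
\item Suppose $s=-$ and $h_c<1$ for some $c\ne0$. Every cluster other than $0$ contributes at most $4$, which is its contribution to $G^0$. Cluster $c$ contributes at most $\psi_-(2,1)<4$. For small $\pi_0$, this loss exceeds the whole contribution of cluster $0$.
\item Suppose $s=-$ and $h_c\ge1$ for all $c\ne0$. Then $h_0\le-\kappa$, so cluster $0$ contributes at most the left side of \eqref{eq:strict}. The sum is therefore less than $G^0$.
\end{itemize}
This proves the claim. For the original $\ell$ we obtain $G(\ell)\le G^0+O(1/M)$. For large $M$, Lemma~\ref{lem:small} gives $f_0<0$ at every minimizer, while $y_0^*=+1$.
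\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:tol} (Noise Tolerance)}\label{sec:pf3}
\begin{proof}
\emph{Part (a).} Let $f$ be a minimizer, let $\ell$ be as in Lemma~\ref{lem:opt}, and put $y=y_c^*$. By balance and $\eta_c/(1-\eta_c)<\gamma^2$,
\[
1-yf_c\le J_*\ell_{c,y}=J_*\frac{\eta_c}{1-\eta_c}\ell_{c,-y}<\gamma^2J_*\ell_{c,-y}\le1+yf_c .
\]
Hence $y_c^*f_c>0$.

\emph{Part (b).} Place four clusters at $(\pm1,0)$ and $(0,\pm1)$, each with $a_{c,+}=\eta$ and $a_{c,-}=1-\eta$. Place cluster $0$ at $(\pi_0,\pi_0)$, with the masses in Lemma~\ref{lem:small} and $\eta_0=\eta$. Since $\eta>\eta^*$, we can fix an admissible $\theta$.

The four large clusters share the values $\Lambda=\Lambda_c$ and $X_y=a_{c,y}\ell_{c,y}^2=\Lambda^2/a_{c,y}$, and $X_+>X_-$. Put
\[
\lambda=2(1-\gamma)\Lambda,\qquad T=2X_++2\gamma^2X_-,\qquad \Gamma=(1-\gamma^2)(X_+-X_-)>0 .
\]
Consider a pair of opposite clusters with pre-activations $\pm h$, where $h\ge0$. Its contribution to $G^0$ is $T$. By \eqref{eq:up} and \eqref{eq:down}, its contribution to the sum in \eqref{eq:G} is at most
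\[
2X_s+2\gamma^2X_{-s}-\min\{\lambda h,(1-\gamma^2)X_s\}+\min\{\lambda h,(1-\gamma^2)X_{-s}\}.
\]
For $s=-$ this is at most $(T-2\Gamma)+\Gamma=T-\Gamma$. For $s=+$ it is at most $T$, and it equals $T-\Gamma$ once $h\ge h^*=(1-\gamma^2)X_+/\lambda$.

Cluster $0$ contributes $O(\pi_0)$. So for small $\pi_0$, the sum can exceed $G^0$ only if $s=+$ and both coordinates of $\bs\omega$ are at most $h^*$ in absolute value. Then $h_0\le2\pi_0h^*$, and the excess is at most $a_{0,-}\phi(\ell_{0,-},2\pi_0h^*)=O(\pi_0^2)$. For small $\pi_0$ this is less than $\theta^2a_{0,-}$, and Lemma~\ref{lem:small} applies.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:em} (Model EM)}\label{sec:pf4}
\begin{proof}
Here $a_{c,c}=(1-\eta)/2$ and $a_{c,-c}=\eta/2$. Put
\[
\ell^0_{c,c}=2\eta,\qquad \ell^0_{c,-c}=2(1-\eta),\qquad \Lambda=\eta(1-\eta),\qquad \nu=\sqrt{2\Lambda}.
\]
Then $a_{c,y}\ell^0_{c,y}=\Lambda$ in every cell. The numbers $X^0_{c,y}=\Lambda\ell^0_{c,y}$ add up to $\nu^2$ over each cluster and over each label. By \eqref{eq:Gtwo}, $G(\ell^0)=\nu^2$. For $b\in\R$ let $f^b_c=c(1-2\eta)+b$, so that $d(f^b)_{c,y}=\ell^0_{c,y}-yb$.

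\paragraph{Step 1: A family of covers.}
The \emph{label atom} of $y$ has $s=y$, $h=0$, and $t=\ell^0$ on the two cells with label $y$. The \emph{cluster atom} of $c$ has $s=c$, $h_c=-h_{-c}=2(1-\eta)$, and $t=\ell^0$ on the two cells of cluster $c$. In both cases $t=0$ on the other cells. Each of these four atoms has size $\nu$ and displacement $t$.

For $|b|\le2\eta$, scale the label and cluster atoms by the nonnegative weights
\begin{equation}\label{eq:weights}
q_y=\frac{1-yb/(2\eta)}{2(1-\eta)},\qquad r_c=\frac{(1-2\eta)(1-cb/(2\eta))}{2(1-\eta)} .
\end{equation}
The four weights add up to $2$, and $(q_y+r_c)\ell^0_{c,y}=\ell^0_{c,y}-yb$. So the family covers $d(f^b)$, and $J(f^b)\le2\nu$.

\paragraph{Step 2: Proof of (a).}
By \eqref{eq:up} and \eqref{eq:down}, $\psi_+(\ell,h)+\psi_-(\ell,-h)\le\ell^2$. Suppose that $\ell$ equals $\ell_1$ on both clean cells and $\ell_2$ on both flipped cells. Applying this inequality to each of these two pairs gives $G(\ell)\le\frac{1-\eta}2\ell_1^2+\frac\eta2\ell_2^2$. With $\bar f=(f_+-f_-)/2$, optimizing over $\ell_1,\ell_2$ yields
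\[
J(f)\ge2\Big(\frac{1-\eta}2[1-\bar f]_+^2+\frac\eta2[1+\bar f]_+^2\Big)^{1/2}\ge2\nu .
\]
The last inequality is strict unless $\bar f=1-2\eta$. Hence $\min J=2\nu$, and every minimizer has the form $f^b$. Lemma~\ref{lem:opt} with $\ell=\ell^0/\nu$ gives $2\eta-cb=d(f^b)_{c,c}\le4\eta$ for both $c$. So $|b|\le2\eta$.

Part (a) now follows from Theorem~\ref{thm:limit}, since $2\eta<1-2\eta$ when $\eta<1/4$. For later use, $\hat d=d(\hat f)$ satisfies
\begin{equation}\label{eq:dhat}
\sum_{c,y}\hat d_{c,y}=4,\qquad \hat d_{c,y}=\ell^0_{c,y}-y\hat b+o_P(1).
\end{equation}

\paragraph{Step 3: Proof of (b).}
Let $e_{c,y}=(\hat a_{c,y}/a_{c,y})^{1/2}-1$ and $\Delta=\sum_{c,y}ye_{c,y}$. Since $\E g^{-4}<\infty$, we have $e_{c,y}=O_P(n^{-1/2})$ and
\[
\Delta=\frac1{2n}\sum_i\frac{y_{N,i}\,g_i^{-2}}{a_{c_i,y_{N,i}}\E g^{-2}}+O_P(1/n).
\]
The summands are centered and nonzero. So $\sqrt n\Delta$ converges in law to a nondegenerate centered Gaussian.

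For the lower bound, take $\ell_{c,y}=\ell^0_{c,y}/(1+e_{c,y})$. Then $\hat a_{c,y}\ell_{c,y}^2=X^0_{c,y}$ and $\hat a_{c,y}\ell_{c,y}=\Lambda(1+e_{c,y})$. By \eqref{eq:Gtwo}, $G_{\hat a}(\ell)=\nu^2+O_P(1/n)$. Put $C_n=4\Lambda+\Lambda\sum_{c,y}e_{c,y}\ell^0_{c,y}$. Lemma~\ref{lem:lower} and \eqref{eq:dhat} give
\begin{equation}\label{eq:lowb}
\nu\|\hat F\|/\sqrt N\ge C_n-\Lambda\hat b\Delta-o_P(n^{-1/2}).
\end{equation}

For the upper bound, fix $|b|<2\eta$. An unscaled atom from Step 1 has $\nu|t|_{\hat a}=\nu^2+\Lambda\sum_{c,y}e_{c,y}t_{c,y}+O_P(1/n)$. Summing with the weights \eqref{eq:weights}, we get
\[
\nu\sum_j|t^j|_{\hat a}=C_n-\Lambda b\Delta+O_P(1/n).
\]
If $L\ge3$, the signal condition says that $\tau^{1/L}=o(n^{-1/2})$. So the error term in Lemma~\ref{lem:upper} is $o_P(n^{-1/2})$.

If $L=2$, the signal condition says that $\tau=o(n^{-1/2})$. Split each scaled cluster atom into two atoms with signs $s=\pm$, each carrying half of $t$. Choose their pre-activations $h_c^\pm$ on cluster $c$ larger than all entries of $t$, with $h_c^+-h_c^-=f^b_c$. This changes neither the total displacement nor the total size. The second part of Lemma~\ref{lem:upper} now applies, and the error term is again $o_P(n^{-1/2})$.

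In both cases $\nu\|\hat F\|/\sqrt N\le C_n-\Lambda b\Delta+o_P(n^{-1/2})$. Comparing with \eqref{eq:lowb}, for both $b$ and $-b$, gives $\hat b\Delta\ge|b||\Delta|-o_P(n^{-1/2})$. The limit law of $\sqrt n\Delta$ has no mass at zero, and $|b|<2\eta$ was arbitrary. Together with (a), this gives
\[
\hat b=2\eta\operatorname{sgn}(\Delta)+o_P(1).
\]
So $(\hat f_+,\hat f_-)$ is close to $(1,4\eta-1)$ or to $(1-4\eta,-1)$, each with probability tending to $1/2$. For $\eta>1/4$, exactly one cluster is misclassified in either case.

\paragraph{Step 4: Proof of (c).}
Now $\tau\gg n^{-1/2}$, so $\varepsilon$ and $\hat a-a$ are $o_P(\tau)$. The family \eqref{eq:weights} with $b=0$ already has the values $f^0$ at the means. Realizing it by \eqref{eq:coiso} gives
\begin{align}
\nu\|\hat F\|/\sqrt N&\le\nu^2\sum_yq_y+\nu\sum_cr_c\sqrt{\nu^2+4(1-\eta)^2\tau}+o_P(\tau)\notag\\
&\le4\Lambda+2(1-\eta)(1-2\eta)\tau+o_P(\tau).\label{eq:upc}
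\end{align}

For the lower bound, fix $\theta\in\{\pm\eta\}$ and put $\zeta_c=1-\eta+c\theta$. Define $\ell$ by $X_{c,y}=X^0_{c,y}-2(1-\eta)c\theta\tau$, in the notation of Lemma~\ref{lem:two}. Then
\begin{equation}\label{eq:Lam}
\Lambda_{c,y}=\Lambda-(1-\eta)c\theta\tau/\ell^0_{c,y}+O(\tau^2).
\end{equation}
Let
\[
G'=\sup_{s\in\{\pm\},\ h\in\R}\Big\{\sum_{c,y}a_{c,y}\psi_{sy}(\ell_{c,y},ch)+2\tau s\sum_cc\,\zeta_c\sigma(ch)-\tau h^2\Big\}.
\]
For $L=2$, the notation of Lemma~\ref{lem:lower} gives $\hat f_c=\sum_{j,s}sA_j^s\sigma(h^j_c)$. Repeat Step 2 of that lemma with $\tau s\sum_cc\,\zeta_c\sigma(h_c^j)$ added to $\Phi$, and keep the term $\|\bs\omega\|^2/R^2=N\tau h^2$ in \eqref{eq:iso}. This gives
\begin{equation}\label{eq:lowc}
\langle\ell,\hat d\rangle_a+\tau\sum_cc\,\zeta_c\hat f_c\le\sqrt{G'}\,\|\hat F\|/\sqrt N+o_P(\tau).
\end{equation}

We claim that $G'\le\nu^2+O(\tau^2)$. Let $c$ be a cluster with pre-activation $h\ge0$, and put $k(h)=2sc\zeta_ch-h^2$. We must bound \eqref{eq:row} and \eqref{eq:col} after adding $\tau k(h)$.
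\begin{itemize}
\item In \eqref{eq:row}, $X_{c,+}+X_{c,-}=\nu^2-4(1-\eta)c\theta\tau$. The function $k$ is decreasing beyond $\ell^0_{c,-s}$ and Lipschitz on $[0,\ell^0_{c,-s}]$. Since $\ell=\ell^0+O(\tau)$,
\[
\tau k(h)-a_{c,-s}[\ell_{c,-s}-h]_+^2\le\tau k(\ell^0_{c,-s})+O(\tau^2).
\]
If $s=c$, then $k(\ell^0_{c,-s})=4(1-\eta)c\theta$. If $s=-c$, then $k(\ell^0_{c,-s})=-4\eta(1+c\theta)\le4(1-\eta)c\theta$, because $c\theta\ge-\eta$.
\item In \eqref{eq:col}, $X_{+,s}+X_{-,s}=\nu^2$. By \eqref{eq:down}, $\psi_-(\ell,h)\le2\ell h-h\min\{h,\ell\}$. So by \eqref{eq:Lam} the remaining terms are at most $O(\tau)h-a_{c,-s}h\min\{h,\ell_{c,-s}\}$. This is at most $O(\tau^2)$, uniformly in $h\ge0$.
\end{itemize}
This proves the claim. By \eqref{eq:dhat} and \eqref{eq:Lam},
\[
\langle\ell,\hat d\rangle_a=4\Lambda+\frac{1-2\eta}{\eta}\theta\hat b\,\tau+o_P(\tau),\qquad \sum_cc\,\zeta_c\hat f_c=2(1-\eta)(1-2\eta)+2\theta\hat b+o_P(1).
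\]
Substituting into \eqref{eq:lowc} and comparing with \eqref{eq:upc} gives $\theta\hat b/\eta\le o_P(1)$. This holds for both $\theta=\pm\eta$, so $\hat b\to0$ in probability.
\end{proof}

\subsection{Supplementary Material}\label{sec:supp}

\subsubsection{Proof of Corollary~\ref{cor:imb} (Unequal Classes)}\label{sec:pfcor}
\begin{proof}
Order the cells as $(+,+),(+,-),(-,+),(-,-)$, and use the masses $a=((1-\eta)\alpha,\ \eta\alpha,\ \eta,\ 1-\eta)$. Regard $G$ as a function of $\Lambda=(\Lambda_{c,y})$. Consider the balanced point $\Lambda^*=(P,P,S,S)$, where $P=(1-\eta)(\alpha+2)$ and $S=2-\eta$. Note that $P-S=(1-\eta)\alpha-\eta>0$.

Let $U_c=X_{c,+}+X_{c,-}$. Let $T_s$ be the second term in \eqref{eq:Gtwo} for $c=+$, that is,
\[
T_s=\frac{P^2}{a_{+,s}}+\frac{S^2}{a_{-,s}}+\frac{(P-S)^2}{a_{+,-s}}.
\]
Expanding gives
\[
T_+=U_++\frac D\eta,\qquad T_-=U_++\frac D{1-\eta},\qquad D=\frac{S(\eta\alpha+3\eta-2)}{\alpha}>0 .
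\]
So $T_+>T_->U_+$. The second term in \eqref{eq:Gtwo} for $c=-$ lacks the last summand of $T_s$, and is therefore smaller than $T_s$. Finally, since $\eta<1/2$ and $\alpha\ge3$,
\[
T_+-U_-=\frac{(1-\eta)(\alpha+2)^2}{\alpha}+\frac{((1-\eta)\alpha-\eta)^2}{\eta\alpha}-\frac{(2-\eta)^2}{1-\eta}\ge\frac{25}6+\frac23-\frac92>0 .
\]
Thus $T_+$ is the only maximal term, and near $\Lambda^*$
\[
G(\Lambda)=\frac{\Lambda_{+,+}^2}{a_{+,+}}+\frac{\Lambda_{-,+}^2}{a_{-,+}}+\frac{(\Lambda_{+,-}-\Lambda_{-,+})^2}{a_{+,-}} .
\]
Its gradient at $\Lambda^*$ is a positive multiple of $(\eta(\alpha+2),\ (1-\eta)\alpha-\eta,\ \alpha+\eta,\ 0)$.

For every $f$ we have $J(f)\ge2(P+S)/\sqrt{G(\Lambda^*)}$. Equality holds exactly when $\Lambda^*$ maximizes $\sum_{c,y}\Lambda_{c,y}d(f)_{c,y}$ over $\{\Lambda\ge0:G(\Lambda)\le G(\Lambda^*)\}$. Since $G$ is convex and $\Lambda^*>0$, this means that $d(f)$ is a positive multiple of the gradient. The entries of the displayed vector add up to $\alpha+\eta$ in each cluster. So exactly one $f$ qualifies, namely $f_+=1-2\eta(\alpha+2)/(\alpha+\eta)$ and $f_-=-1$. Theorem~\ref{thm:limit} completes the proof.
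\end{proof}

\subsubsection{Auxiliary Lemmas}

\begin{lemma}[Values at the Means]\label{lem:span}
The vectors $(\sigma(\langle\bs\omega,\bs u_c\rangle))_c$, $\bs\omega\in\R^m$, span $\R^\Cl$.
\end{lemma}
\begin{proof}
Suppose that $\sum_c\beta_c\sigma(\langle\bs\omega,\bs u_c\rangle)=0$ for all $\bs\omega$. Taking even and odd parts gives $\sum_c\beta_c|\langle\bs\omega,\bs u_c\rangle|=0$ and $\sum_c\beta_c\bs u_c=\bs0$. The gradient of the first expression has no jump across any hyperplane $\bs u_c^\perp$. Hence the numbers $\beta_c\|\bs u_c\|$ add up to zero along each line through the origin. If $\bs u_c$ is alone on its line, then $\beta_c=0$. A line that carries two clusters $c,c'$ contributes $2\beta_c\bs u_c$ to the second sum. These lines are linearly independent, so all the $\beta_c$ vanish.
\end{proof}

\begin{lemma}[Near-Orthogonality]\label{lem:eps}
Let $\vartheta=n\|\Sigma\|/\Tr(\Sigma)\to0$. If the entries of $\bs\xi$ are uniformly sub-Gaussian, then $\varepsilon=O_P(\sqrt\vartheta)$. If they have uniformly bounded fourth moments, then $\varepsilon=O_P(\sqrt{n\vartheta})$.
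\end{lemma}
\begin{proof}
The off-diagonal block of $QQ^\top$ has expected squared Frobenius norm $n\Tr(V^\top\Sigma V)/\Tr(\Sigma)\le m\vartheta$. It remains to bound $A=(\langle\bs v_i,\bs v_j\rangle)_{i,j}-I_n$. We use $\|\Sigma\|_F^2\le\|\Sigma\|\Tr(\Sigma)$.

Under bounded fourth moments, every entry of $A$ has second moment $O(\|\Sigma\|_F^2/\Tr(\Sigma)^2)$. So $\E\|A\|_F^2=O(n\vartheta)$.

In the sub-Gaussian case, fix a unit vector $\bs\beta\in\R^n$. The vector $\bs\xi'=\sum_i\beta_i\bs\xi_i$ has independent, standardized and uniformly sub-Gaussian entries. The Hanson--Wright inequality \citep{Rudelson2013} states that for such a vector,
\[
\mathbb P\big(|\bs\xi'^\top\Sigma\bs\xi'-\Tr(\Sigma)|>C(\sqrt x\,\|\Sigma\|_F+x\|\Sigma\|)\big)\le2e^{-x}\qquad(x>0).
\]
With $x=3n$, we get $|\bs\beta^\top A\bs\beta|=O(\sqrt\vartheta)$ outside an event of probability $2e^{-3n}$. A union bound over a $1/4$-net of the sphere with at most $9^n$ points gives $\|A\|=O_P(\sqrt\vartheta)$.
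\end{proof}

\end{document}
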